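# Shaping Lattice Codes for Secrecy: Worst-Case Leakage of Spheres and Other Convex Sets

Claude

*Autonomous unpublished manuscript*

### Abstract

He and Yener showed that the real sum of two independent nested lattice codewords reveals at most one bit per channel use about one of them when the other is uniform. Their proof requires the shaping set to tile space. In this work, we determine how the guarantee changes for other shaping sets. The jammer is uniform over the codebook, and we take the worst case over lattices and source distributions.

We prove that a sphere with any dither leaks at most $1+1/N$ bits per channel use in dimension $N$, and that the constant $1$ is optimal. With zero dither and large $N$, the bound improves to $1/2+\varepsilon$ for every lattice, outside a set of powers whose length in decibels is bounded in terms of $\varepsilon$ alone. For symmetric convex sets with zero dither, the worst case tends to exactly $2$ bits as $N\to\infty$. With arbitrary dither, shaping by an even convex per-letter cost has bounded leakage if and only if the cost is strongly convex with a Lipschitz derivative. In particular, the sphere is the only $\ell_p$ ball with bounded leakage.

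## I. INTRODUCTION

In the wiretap channel [2], [3], a helper can raise the secrecy rate by jamming the eavesdropper [4]. He and Yener [1] showed that, in Gaussian channels, this gain can be unbounded when the source and the jammer use lattice codes. Xie and Ulukus [5] later proved that the secure degree of freedom with one jammer is $1/2$ for almost all channel gains.

The main tool of [1] is a *representation theorem*. It states that a sum of $K$ points from the Voronoi cell of an $N$-dimensional lattice is determined by its residue modulo that lattice and an index taking at most $K^N$ values. Hence a nested lattice code leaks at most one bit per channel use. This holds for every lattice pair, every dither and every source distribution, provided that the jammer is uniform.

Many lattice codes are shaped by a sphere instead, including the capacity-achieving codes of [6] and the layered codes of [7]. A sphere does not tile space, so the argument of [1] does not apply. Reference [1] notes that the shaping set matters little without secrecy constraints, and singles out the Voronoi cell as the one for which secrecy can be analyzed. This leaves open whether the one-bit guarantee belongs to the lattice or to the shaping set.

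Later analyses known to us either keep the tiling or impose conditions on the lattice. References [8], [9] use nested lattices. Reference [10] reduces the bound to half a bit, for random dithers and coarse lattices that are good for covering. References [11], [12] use discrete Gaussian distributions on lattices with a small flatness factor. In additive combinatorics, the lattice points of a symmetric convex body are known to have doubling constant at most $C^N$ [13], which gives a bound with a larger constant when there is no dither.

*Our first result is a representation theorem for spheres, valid for every lattice, radius and dither.*

It gives the same constant as [1], and we show that this constant cannot be lowered. With zero dither and large dimension, it can be halved for every lattice, except on a set of powers of bounded length in decibels.

*Our second result is that the guarantee does depend on the shaping set.*

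A symmetric convex set without dither can leak arbitrarily close to two bits per channel use, and never more. With a dither, even a four-dimensional cube can leak an unbounded amount. We characterize the even convex per-letter costs for which the leakage stays bounded.

Several ingredients come from earlier work. Splitting a pair of lattice points into its sum and difference underlies the rotation identity of Regev and Stephens-Davidowitz [14], whose monotonicity theorem we also use. The two-bit upper bound is Minkowski's pigeonhole argument, as used in [15]; our contribution there is the matching construction. The clustering argument in Appendix E follows the treatment of approximate closest vectors by Aggarwal, Dadush and Stephens-Davidowitz [16].

Section II presents the representation theorem. Section III gives the channel model and summarizes the results. Section IV treats spheres, Section V treats other convex sets, and Section VI concludes. The proofs of the theorems are in the Appendices.

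## II. RESULTS ON SPHERE-SHAPED LATTICE CODES

Throughout, $\Lambda\subset\mathbf R^N$ is a lattice of full rank, $\log$ is to base 2, and $\mathcal B(r)$ is the closed Euclidean ball of radius $r$ about the origin. A lattice codebook is a nonempty set

$$\mathcal C=(\Lambda+d)\cap\mathcal S, \tag{1}$$

where $\mathcal S$ is a bounded shaping set and the dither $d$ is known to all nodes. It is *sphere-shaped* if $\mathcal S=\mathcal B(r)$.

*Theorem 1:* Let $\mathcal C_k=(\Lambda+d_k)\cap\mathcal B(r_k)$ for $k=1,\dots,K$. Let $a_1,\dots,a_K$ be nonzero integers and $Q=\sum_k|a_k|$. Then every sum $\sum_ka_kx_k$ with $x_k\in\mathcal C_k$ can be specified by an integer $1\le T\le Q^N$, an index $k$, and one codeword of $\mathcal C_k$. Hence

$$|a_1\mathcal C_1+\dots+a_K\mathcal C_K|\le Q^N\sum_{k=1}^K|\mathcal C_k|. \tag{2}$$

*Proof:* See Appendix A. ∎

Let $X_1\in\mathcal C_1$ have any distribution, and let $X_2$ be independent of it and uniform over $\mathcal C_2$. For any finite codebooks,

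$$I(X_1;X_1\pm X_2)=H(X_1\pm X_2)-\log|\mathcal C_2|\le\log\frac{|\mathcal C_1\pm\mathcal C_2|}{|\mathcal C_2|}. \tag{3}$$

Combining (2) and (3) yields the following.

*Corollary 1:* If $\mathcal C_1,\mathcal C_2$ are sphere-shaped codebooks of the same lattice and $|\mathcal C_1|\le|\mathcal C_2|$, then

$$\frac1NI(X_1;X_1\pm X_2)\le1+\frac1N. \tag{4}$$

*Remark 1:* The two nodes may use different dithers and radii. If the jammer is uniform over a shell that holds a fraction $\gamma$ of $\mathcal C_2$, the bound increases by $\frac1N\log\frac1\gamma$. A linear change of variables extends Theorem 1 to ellipsoids of a common shape. □

## III. THE WIRETAP CHANNEL WITH A COOPERATIVE JAMMER

### A. System Model and Metric

We use the scaled model of [1]:

$$Y_1=X_1+\sqrt{ab}\,X_2+\sqrt b\,Z_1,\qquad Y_2=X_1\pm X_2+Z_2. \tag{5}$$

Here $X_1$ is sent by the source and $X_2$ by an independent jammer. The receiver observes $Y_1$, the eavesdropper observes $Y_2$, and $Z_1,Z_2$ are standard Gaussian noise.

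As in [1], we reveal $Z_2$ to the eavesdropper. The *leakage* of a codebook, in bits per channel use, is

$$\ell(\mathcal C)=\frac1N\max I(X_1;X_1\pm X_2), \tag{6}$$

where $X_2$ is uniform over $\mathcal C$. The maximum is over the sign and over all distributions of $X_1$ on $\mathcal C$. In this notation, [1] gives $\ell(\mathcal C)\le1$ for nested lattice codes.

### B. Layered Sphere-Shaped Codes

Suppose that $X_k=\sum_{i=1}^MX_{k,i}$ in each block of $N$ channel uses. Layer $i$ uses sphere-shaped codebooks $\mathcal C_{1,i},\mathcal C_{2,i}$ of one lattice $\Lambda_i$, with $2^{NR_i}=|\mathcal C_{1,i}|\le|\mathcal C_{2,i}|$. The jammer's codewords are uniform and independent across layers and blocks.

*Corollary 2:* For such a scheme:

1) If the receiver decodes independent uniform source layers with error probability $P_e$, then any nonnegative secrecy rate below $(1-P_e)\sum_iR_i-M-(M+1)/N$ is achievable at the powers these inputs use.

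2) If $\sqrt{ab}=p/q$ for positive integers $p,q$, then no outer code achieves a reliable rate above $M(\log(p+q)+1/N)$.

*Proof:* Let $V$ be the tuple of source layers. By [3], rates below $\frac1N(I(V;Y_1)-I(V;Y_2))$ are achievable. Fano's inequality bounds the first term. Revealing every $X_{1,i}\pm X_{2,i}$ and applying (4) bounds the second, which proves 1).

For 2), reveal every $qX_{1,i}+pX_{2,i}$ to the receiver. The information they carry about the source's codewords equals their joint entropy minus the entropy of the jammer's codewords. By (2), this is at most $N\log(p+q)+1$ per layer and block. Fano's inequality completes the proof. ∎

Thus, at a rational gain, these schemes need a number of layers of order at least $\log P$ to attain a positive secure degree of freedom at power $P$.

### C. Main Results

Theorems 2–5 give the following worst-case values of $\ell(\mathcal C)$ over all lattices. The first three rows are asymptotic in $N$.

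| Shaping set | Dither | Worst-case leakage |
|---|---|---|
| Sphere | zero | arbitrarily close to $1/2$ outside exceptional powers; at most $0.901$ at all powers |
| Sphere | arbitrary | $1$ |
| Symmetric convex set | zero | $2$ |
| $\ell_p$ ball, $1\le p\le\infty$, $p\ne2$ | arbitrary | unbounded, already for $N=4$ |

## IV. LEAKAGE WITH SPHERICAL SHAPING

### A. Arbitrary Dither

*Theorem 2:* For $N\ge3$, the supremum of $\ell(\mathcal C)$ over sphere-shaped codebooks lies between $1-2/N$ and $1+1/N$. Moreover, there are two sphere-shaped codebooks with the same lattice, radius and size, but different dithers, for which uniform codewords satisfy $I(X_1;X_1\pm X_2)=N-2$.

*Proof:* See Appendix B. ∎

### B. Zero Dither

The examples in Theorem 2 place the center of the sphere far from the lattice. Centering it at a lattice point gives a better guarantee.

*Theorem 3:* Let $\mathcal C(r)=\Lambda\cap\mathcal B(r)$.

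1) Let $0<\varepsilon\le1/2$ and $N\ge\varepsilon^{-2}\ln(4/\varepsilon)$. For every $\Lambda$ there is a union $\mathcal E$ of at most $1/\varepsilon$ intervals of the form $[s,2\varepsilon^{-5}s]$ with the following property. If $r^2\notin\mathcal E$, then for all independent $X_1,\dots,X_K\in\mathcal C(r)$ and all nonzero integers $a_k$,

$$H\Big(\sum_ka_kX_k\Big)\le\log|\mathcal C(r)|+N\Big(\frac12\log\sum_ka_k^2+6\varepsilon\Big). \tag{7}$$

In particular, $\ell(\mathcal C(r))\le1/2+6\varepsilon$.

2) As $N\to\infty$, $\ell(\mathcal C(r))\le0.901+o(1)$, uniformly in $\Lambda$ and $r$.

3) For every $\Lambda$, $\liminf_{r\to\infty}\ell(\mathcal C(r))\ge1/2$.

*Proof:* See Appendix C. ∎

*Remark 2:* The location of $\mathcal E$ depends on the lattice. Its total length is $O(\varepsilon^{-1}\log(1/\varepsilon))$ dB, whatever the lattice and the dimension. Part 3) shows that the constant $1/2$ is optimal for each lattice. □

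## V. COMPARISON WITH OTHER CONVEX SHAPING SETS

### A. Zero Dither

Every convex body satisfies $\mathrm{vol}(\mathcal S+\mathcal S)=2^N\mathrm{vol}(\mathcal S)$. This suggests that all symmetric convex sets should leak at most one bit. The correct constant is twice as large.

*Theorem 4:* Let $\mathcal C=\Lambda\cap\mathcal S$, where $\mathcal S=-\mathcal S$ is a convex body.

1) Every such codebook satisfies $\ell(\mathcal C)\le2$.

2) For each $N\ge6$, some such codebook has $\ell(\mathcal C)\ge2-(\log N+11)/N$.

3) There are such codebooks for which $I(X_1;X_1\pm X_2)\ge\frac32N-O(\sqrt N)$ when both codewords are uniform.

*Proof:* See Appendix D. ∎

*Remark 3:* The proof also shows that the largest value of $|\mathcal C+\mathcal C|/|\mathcal C|$ for these sets is $4^N$, up to a factor $O(N)$. For ellipsoids with any center, it is at most $2^{N+1}$ by Theorem 1. □

### B. Arbitrary Dither

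Let $\varphi:\mathbf R\to\mathbf R$ be even, convex and nonconstant, and consider the shaping sets

$$\mathcal S=\Big\{x\in\mathbf R^N:\sum_{i=1}^N\varphi(x_i)\le c\Big\}. \tag{8}$$

*Theorem 5:* The leakage $\ell((\Lambda+d)\cap\mathcal S)$ is bounded over all $N,\Lambda,d,c$ if and only if there are constants $0<m\le L<\infty$ such that

$$mt^2\le\varphi(y+t)+\varphi(y-t)-2\varphi(y)\le Lt^2\quad\text{for all }y,t. \tag{9}$$

If (9) holds, the leakage is at most $5+\frac12\log(L/m)$. If it fails, the leakage is unbounded for $N=4$, even when both codewords are uniform. The latter conclusion also holds for $\mathcal S=[-1,1]^4$.

*Proof:* See Appendix E. ∎

*Remark 4:* Condition (9) says that $\varphi$ is strongly convex with a Lipschitz derivative. The cost $|y|^p$ satisfies it only for $p=2$. A cube therefore leaks at most one bit when it is the Voronoi cell of a sublattice of $\Lambda$, by [1], but admits no bound for general $\Lambda$. □

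## VI. CONCLUSION

The one-bit guarantee of He and Yener does not require a nested lattice. It holds for spheres with any lattice and dither, up to an additive $1/N$. It does require more than convexity, since the constant becomes two for symmetric convex sets and is infinite once these sets are dithered.

Two gaps remain. We have not shown that the exceptional powers in Theorem 3 can be removed, so the asymptotic worst case over all powers is known only to lie between $1/2$ and $0.901$. Also, the single-codebook examples that approach the constants $1$ and $2$ use a nonuniform source. We have not determined these constants when both nodes are uniform over the same codebook.

## APPENDIX A
## PROOF OF THEOREM 1

Replacing $\mathcal C_k$ by $-\mathcal C_k$ where necessary, assume that all $a_k>0$. For a tuple $x=(x_1,\dots,x_K)$ define

$$s(x)=\sum_ka_kx_k,\qquad E(x)=\sum_ka_k\Big\|x_k-\frac{s(x)}Q\Big\|^2.$$

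Expanding the square gives

$$\sum_ka_k\|x_k\|^2=\frac{\|s(x)\|^2}Q+E(x). \tag{10}$$

Adding the same vector $\lambda$ to every $x_k$ changes $s(x)$ by $Q\lambda$ and leaves $E(x)$ unchanged.

All the sums lie in $\Lambda+\sum_ka_kd_k$, which splits into $Q^N$ classes modulo $Q\Lambda$. For each class $T$ that contains a sum, fix a tuple $y^T\in\prod_k\mathcal C_k$ that minimizes $E$ subject to $s(y^T)\in T$.

Now let $x\in\prod_k\mathcal C_k$ have $s(x)\in T$, and put

$$\lambda=\frac{s(x)-s(y^T)}Q\in\Lambda,\qquad z_k=y_k^T+\lambda\in\Lambda+d_k.$$

Then $s(z)=s(x)$ and $E(z)=E(y^T)\le E(x)$. By (10),

$$\sum_ka_k\|z_k\|^2\le\sum_ka_k\|x_k\|^2\le\sum_ka_kr_k^2.$$

Hence $\|z_k\|\le r_k$ for at least one $k$, which means $z_k\in\mathcal C_k$. Since

$$s(x)=s(y^T)+Q(z_k-y_k^T),$$

the triple $(T,k,z_k)$ determines the sum.

## APPENDIX B
## PROOF OF THEOREM 2

The upper bound is Corollary 1. For the lower bound, let $n=N-2$ and let $\mathbf 1$ be the all-one vector in $\mathbf R^n$. Put

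$$r=\sqrt n,\qquad h_0=\sqrt{n-1/4},\qquad h_1=\sqrt{3n/4}.$$

For $\eta>0$, consider the shifted lattice

$$\big\{(\sigma,\ \eta j,\ k(h_0+h_1)-h_0):\ j,k\in\mathbf Z,\ \sigma\in\mathbf Z^n+\tfrac k2\mathbf 1\big\}.$$

Since $h_0+h_1>r$, only $k=0$ and $k=1$ contribute points of $\mathcal B(r)$.

- For $k=0$, the constraint is $\|\sigma\|^2+\eta^2j^2\le1/4$. Thus $\sigma=0$ and $|j|\le1/(2\eta)$.
- For $k=1$, the constraint is $\|\sigma\|^2+\eta^2j^2\le n/4$. Thus $\sigma\in\{\pm1/2\}^n$ and $j=0$.

Let $X_1$ be uniform over the $2^n$ codewords with $k=1$. The last coordinate of $X_1\pm X_2$ reveals the jammer's value of $k$. When that value is $0$, the first $n$ coordinates reveal $X_1$. This event is independent of $X_1$, and its probability tends to one as $\eta\to0$. Hence the mutual information tends to $n$.

For the second assertion, keep the radius $r$ and take

$$\Lambda=\mathbf Z^n\times2^{-n}\mathbf Z\times3r\mathbf Z,\qquad d_1=(\tfrac12\mathbf 1,0,h_1),\qquad d_2=(0,2^{-n-1},h_0).$$

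The same calculation shows that $\mathcal C_1=\{\pm1/2\}^n\times\{0\}\times\{h_1\}$. The codebook $\mathcal C_2$ has $2^n$ points, all of which vanish in the first $n$ coordinates. Therefore $X_1\pm X_2$ determines $X_1$.

## APPENDIX C
## PROOF OF THEOREM 3

### A. Some Facts on Discrete Gaussians

For $\beta>0$ let $\Theta(\beta)=\sum_{x\in\Lambda}e^{-\beta\|x\|^2}$. Let $P_\beta$ be the distribution on $\Lambda$ with masses $e^{-\beta\|x\|^2}/\Theta(\beta)$. Its mean energy $U(\beta)=-(\ln\Theta)'(\beta)$ decreases continuously and strictly from $\infty$ to $0$. Put $f(\beta)=2\beta U(\beta)/N$.

By Poisson summation, $\beta^{N/2}\Theta(\beta)$ is nondecreasing, and shifting a lattice cannot increase its Gaussian mass [17]. Hence, for $A\ge1$ and $\mu\in\mathbf R^N$,

$$0\le f(\beta)\le1,\qquad\sum_{x\in\Lambda}e^{-\beta\|x-\mu\|^2/A}\le A^{N/2}\Theta(\beta). \tag{11}$$

We also use the following result of [14]. For every lattice $\Lambda'$ and vector $v$, the ratio

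$$\sum_{x\in\Lambda'+v}e^{-\beta\|x\|^2}\Big/\sum_{x\in\Lambda'}e^{-\beta\|x\|^2}$$

is nonincreasing in $\beta$.

Take $\Lambda'=k\Lambda$ for a positive integer $k$, and sum over its cosets in $\Lambda$. It follows that $\Theta(\beta)/\Theta(k^2\beta)$ is nonincreasing. Differentiating gives $f(k^2\beta)\le f(\beta)$.

Suppose that $\beta'\ge\beta/\varepsilon^2$, and let $k=\lfloor\sqrt{\beta'/\beta}\rfloor$. Then $(1-\varepsilon)^2\beta'\le k^2\beta\le\beta'$. Since $U$ is decreasing, $(1-\varepsilon)^2f(\beta')\le f(k^2\beta)\le f(\beta)$. Therefore

$$f(\beta')\le f(\beta)+2\varepsilon\quad\text{whenever }\beta'\ge\beta/\varepsilon^2. \tag{12}$$

### B. The Exceptional Powers

To each $r>0$ associate the unique $\beta$ with $r^2=(1+\varepsilon)U(\beta)$. Call $\beta$ *bad* if

$$f(\beta)-f((1+\varepsilon)\beta)>3\varepsilon.$$

Suppose that $\beta_1<\dots<\beta_J$ are bad and $\beta_{j+1}\ge2\beta_j/\varepsilon^2$. By (12),

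$$f(\beta_{j+1})\le f((1+\varepsilon)\beta_j)+2\varepsilon<f(\beta_j)-\varepsilon.$$

Since $f(\beta_1)\le1$ and $f(\beta_J)>3\varepsilon$, we have $J\le1/\varepsilon$.

Choose such a family with $J$ maximal. Every bad $\beta$ is then within a factor $2/\varepsilon^2$ of some $\beta_j$, and satisfies $3\varepsilon<f(\beta)\le1$. Its radius therefore satisfies

$$r^2\in\frac{(1+\varepsilon)N}{2\beta_j}\Big[\frac{3\varepsilon^3}2,\ \frac2{\varepsilon^2}\Big].$$

The endpoints have ratio less than $2\varepsilon^{-5}$. So these $J$ intervals are covered by a set $\mathcal E$ of the stated form.

### C. Proof of Part 1)

Let $r^2\notin\mathcal E$, so that $\beta$ is not bad. Write $\beta^+=(1+\varepsilon)\beta$. Then

$$\beta U(\beta^+)=\frac{Nf(\beta^+)}{2(1+\varepsilon)}\ge\frac N2\big(f(\beta)-4\varepsilon\big)=\beta U(\beta)-2\varepsilon N.$$

Let $u=U(\beta)-3\varepsilon N/\beta$. The Chernoff bound and the monotonicity of $U$ give

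$$P_\beta(\|x\|^2\le u)\le e^{\varepsilon\beta u}\frac{\Theta(\beta^+)}{\Theta(\beta)}\le e^{\varepsilon\beta(u-U(\beta^+))}\le e^{-\varepsilon^2N}\le\frac\varepsilon4.$$

Markov's inequality gives $P_\beta(\|x\|^2\le r^2)\ge\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. Thus the points with $u<\|x\|^2\le r^2$ have total mass at least $\varepsilon/4\ge e^{-\varepsilon^2N}$. Each has mass at most $e^{-\beta u}/\Theta(\beta)$, so

$$\ln|\mathcal C(r)|\ge\beta u+\ln\Theta(\beta)-\varepsilon^2N. \tag{13}$$

Let $S=\sum_ka_kX_k$, $A=\sum_ka_k^2$ and $\mu=\mathbb ES$. By independence, $\mathbb E\|S-\mu\|^2\le Ar^2$. Compare the distribution of $S$ with the distribution on $\Lambda$ proportional to $e^{-\beta\|x-\mu\|^2/A}$. Nonnegativity of relative entropy and (11) give

$$H(S)\ln2\le\beta r^2+\ln\Theta(\beta)+\frac N2\ln A. \tag{14}$$

Finally, $\beta(r^2-u)=\varepsilon\beta U(\beta)+3\varepsilon N\le3.5\,\varepsilon N$. Subtracting (13) from (14) proves (7), because $(3.5\varepsilon+\varepsilon^2)/\ln2\le6\varepsilon$.

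### D. Proof of Part 2)

Let $A(N,\theta)$ be the largest size of a spherical code in $\mathbf R^N$ with minimum angle $\theta$. The Kabatiansky–Levenshtein bound [18] states that, for fixed $0<\theta\le60^\circ$,

$$\frac1N\log A(N,\theta)\le-\frac12\log(1-\cos\theta)-0.099+o(1).$$

Fix $t\ge1$, and choose a maximal subset of $\mathcal C(tr)$ with pairwise distances greater than $r$. The translates of $\mathcal C(r)$ by these points cover $\mathcal C(tr)$.

Lifting the points to a hemisphere of radius $tr$ in $\mathbf R^{N+1}$ does not decrease distances. It gives a spherical code with $1-\cos\theta=1/(2t^2)$. Hence

$$\log|\mathcal C(tr)|\le\log|\mathcal C(r)|+N\big(\log t+0.401+o(1)\big). \tag{15}$$

Put $t(s)=\max\{1,\|s\|/r\}$. For $x_1,x_2\in\mathcal B(r)$ we have

$$t(x_1+x_2)\,t(x_1-x_2)\le2.$$

This is immediate if either factor equals $1$. Otherwise it follows from $\|x_1+x_2\|^2+\|x_1-x_2\|^2\le4r^2$. Since $X_2$ is symmetric, $S=X_1\pm X_2$ satisfies $\mathbb E\log t(S)\le1/2$.

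Fix an integer $J$, round $t(S)$ up to the set $\{2^{i/J}:0\le i\le J\}$, and condition on the rounded value. By (15),

$$H(S)\le\log(J+1)+\log|\mathcal C(r)|+N\big(0.901+1/J+o(1)\big).$$

Since $J$ is arbitrary, part 2) follows.

### E. Proof of Part 3)

Let both codewords be uniform, and put $S=X_1+X_2$ and $D=X_1-X_2$. These have the same distribution, agree modulo $2\Lambda$, and together determine $(X_1,X_2)$. Therefore

$$2I(X_1;S)=I(S;D)\ge H(S\bmod2\Lambda)\ge H(X_1\bmod2\Lambda).$$

As $r\to\infty$, the points of $\mathcal C(r)$ equidistribute among the $2^N$ classes, so the right side tends to $N$.

## APPENDIX D
## PROOF OF THEOREM 4

Since $\mathcal C=-\mathcal C$, the sign in (6) plays no role.

### A. The Upper Bound

If $s,s'\in\mathcal C+\mathcal C$ agree modulo $4\Lambda$, then $(s-s')/4\in\mathcal C$ by convexity and symmetry. Each of the $4^N$ classes thus contains at most $|\mathcal C|$ sums. Now apply (3).

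### B. A Codebook Approaching Two Bits

Let $n=N-3$, $U=\lfloor2^{n-1}/n\rfloor$ and $V=3^n$. Define

$$\Lambda=\big\{(k,\sigma,u,v):\ k,u,v\in\mathbf Z,\ \sigma\in\mathbf Z^n+\tfrac k2\mathbf 1\big\}. \tag{16}$$

Let $\mathcal S$ consist of the real points for which some $\lambda\in[0,1]$ satisfies

$$|k|\le\lambda,\qquad\|\sigma\|_\infty\le1-\frac\lambda2,\qquad|u|\le(1-\lambda)U,\qquad|v|\le\lambda V.$$

This is the convex hull of two symmetric boxes. Its lattice points are of three kinds.

1) If $k=\pm1$, then $\lambda=1$, so $\sigma\in\{\pm1/2\}^n$ and $u=0$. There are $2^{n+1}(2V+1)$ such points.

2) If $k=0$ and $\sigma\ne0$, then $\lambda=0$, so $v=0$. There are at most $3^n(2U+1)$ such points.

3) If $k=0$ and $\sigma=0$, there are at most $(2U+1)(2V+1)$ points.

A uniform jammer therefore has $k=0$ with probability at most $(2U+1)/2^n\le2/n$.

Let $X_1$ be uniform over the codewords $(0,\sigma,u,0)$ with $\sigma\in\{\pm1\}^n$ and $|u|\le U$. Then $H(X_1)\ge2n-1-\log n$.

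The first coordinate of $X_1+X_2$ shows whether the jammer's codeword is of the first kind. If it is, the signs of the next $n$ coordinates give the source's $\sigma$, and the following coordinate gives its $u$. This event is independent of $X_1$, so

$$I(X_1;X_1+X_2)\ge\Big(1-\frac2n\Big)(2n-1-\log n)\ge2N-\log N-11.$$

### C. A Uniform Source

Keep the lattice (16), take $n$ large, and now let $V=\lfloor2^n/n^2\rfloor$. For $\sigma\in\{\pm1/2\}^n$, let $j(\sigma)$ be its number of positive entries. Let $\mathcal S$ be the convex hull of the segments

$$\pm\big\{(1,\sigma,t,j(\sigma)t):|t|\le V\big\},\qquad\sigma\in\{\pm1/2\}^n.$$

Each $\sigma$ is an extreme point of the cube. Hence the codewords with $k=\pm1$ are exactly the $2^{n+1}(2V+1)$ points of these segments with integer $t$.

The codewords with $k=0$ have $\sigma=0$ and number at most $(2V+1)(2nV+1)$. They form a fraction $O(1/n)$ of $\mathcal C$, and $\log|\mathcal C|=2n-O(\log n)$.

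Let $X_1,X_2$ be uniform, and reveal their first coordinates $k_1,k_2$ at a cost of at most $\log9$ bits. When both are nonzero, $\sigma_1,\sigma_2$ are independent and uniform, and describing $\sigma_1$ given $\sigma_1+\sigma_2$ costs $n/2$ bits. Otherwise it costs nothing.

With probability $1-O(n^{-1/2})$, both $k_i$ are nonzero and the binomial variables $j(k_1\sigma_1)$ and $j(k_2\sigma_2)$ differ. This event is determined by the information already revealed. When it occurs, the last two coordinates of the sum determine both values of $t$. Thus

$$H(X_1\mid X_1+X_2)\le\log9+\frac n2+O(n^{-1/2})\log|\mathcal C|=\frac n2+O(\sqrt n).$$

Subtracting this from $\log|\mathcal C|$ proves part 3).

## APPENDIX E
## PROOF OF THEOREM 5

### A. Sufficiency

Let $\Phi(x)=\sum_i\varphi(x_i)$ and $\kappa=L/m$. By (9),

$$m\|v\|^2\le\Phi(x+v)+\Phi(x-v)-2\Phi(x)\le L\|v\|^2. \tag{17}$$

Let $x_0$ minimize $\Phi$ on $\Lambda+d$. Put $g=c-\Phi(x_0)$, $r=\sqrt{g/L}$ and $\nu(r)=|\Lambda\cap\mathcal B(r)|$.

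For $v\in\Lambda\cap\mathcal B(r)$, the upper bound in (17) and $\Phi(x_0-v)\ge\Phi(x_0)$ give $\Phi(x_0+v)\le c$. Hence $|\mathcal C|\ge\nu(r)$.

Suppose that $x,x'\in\mathcal C$ and $x-x'=2v$ with $v\in\Lambda$. Their midpoint lies in $\Lambda+d$, so the lower bound in (17) gives $m\|v\|^2\le2g$. That is, $\|v\|\le\sqrt{2\kappa}\,r$. Choosing one codeword in each occupied class modulo $2\Lambda$, we obtain

$$|\mathcal C\pm\mathcal C|\le4^N\nu(\sqrt{8\kappa}\,r).$$

By comparing volumes, $\mathcal B(tr)$ contains at most $(1+2t)^N$ points with pairwise distances greater than $r$. The covering argument preceding (15) then gives $\nu(tr)\le(1+2t)^N\nu(r)$. By (3),

$$\ell(\mathcal C)\le\log\big(4(1+\sqrt{32\kappa})\big)\le5+\frac12\log\kappa.$$

### B. A Criterion for (9)

Define

$$\psi_y(t)=\varphi(y+t)+\varphi(y-t)-2\varphi(y),\qquad w_y(\delta)=\max\{t\ge0:\psi_y(t)\le\delta\}.$$

The function $\psi_y$ is even and convex, vanishes at $0$, and tends to infinity. So $0<w_y(\delta)<\infty$ for $\delta>0$.

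*Lemma 1:* If there is a constant $C$ with $\limsup_{\delta\downarrow0}w_z(\delta)/w_y(\delta)<C$ for all $y,z$, then (9) holds.

*Proof:* A convex function is twice differentiable almost everywhere. Hence at some point $z$ we have $\psi_z(t)\le L_0t^2$ for small $t$, with $L_0>0$.

Choose $T$ with $\varphi(T)>\varphi(0)$. For small $m_0>0$, the function $\varphi(y)-m_0y^2/2$ attains its minimum over $[-T,T]$ at an interior point $z'$. There, $\psi_{z'}(t)\ge m_0t^2$ for small $t$.

Comparing any $y$ with $z$ and $z'$ gives, for small $\delta$,

$$C^{-1}\sqrt{\delta/L_0}\le w_y(\delta)\le C\sqrt{\delta/m_0}.$$

Thus, with $m=m_0/C^2$ and $L=C^2L_0$, inequality (9) holds at every $y$ for all sufficiently small $t$.

By Schwarz's criterion, a continuous function is convex if, at each point, its symmetric second differences are nonnegative for all sufficiently small steps. Hence $\varphi(y)-my^2/2$ and $Ly^2/2-\varphi(y)$ are convex, which gives (9) for all $t$. ∎

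### C. Necessity

Suppose that (9) fails, and let $\rho>2$. By Lemma 1, there are $y\ne z$ with $\limsup_{\delta\downarrow0}w_z(\delta)/w_y(\delta)>\rho$. Put

$$y_k=y+k(z-y),\qquad z_k=z-k(z-y),\qquad G(k)=2\varphi(y_k)+2\varphi(z_k).$$

As a function of real $k$, $G$ is convex and symmetric about $1/2$.

We claim that $G(-1)>G(0)$. Otherwise $G$ is constant on $[-1,2]$, so $\varphi$ is affine between $y_{-1}$ and $y_2$. As $\delta\downarrow0$, the widths $w_y(\delta)$ and $w_z(\delta)$ then converge to the distances from $y$ and $z$ to the boundary of one maximal interval on which $\varphi$ is affine. These distances are at least $|z-y|$ and differ by at most $|z-y|$. Their ratio is at most $2$, contradicting $\rho>2$.

Choose $0<\delta<G(-1)-G(0)$ with $w_z(\delta)>\rho\,w_y(\delta)$. Let $c=G(0)+\delta$ and $\eta=2w_y(\delta)$, and consider the shifted lattice

$$(y_k+\eta i,\ y_k-\eta i,\ z_k+\eta j,\ z_k-\eta j)+hl\,(1,1,1,1),\qquad i,j,k,l\in\mathbf Z. \tag{18}$$

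Take $h$ so large that only $l=0$ meets the bounded set $\mathcal S$. The cost of such a point is

$$G(k)+\psi_{y_k}(\eta i)+\psi_{z_k}(\eta j).$$

The cost constraint leaves exactly two families of codewords:

- $k=0$, $i=0$ and $|\eta j|\le w_z(\delta)$;
- $k=1$, $j=0$ and $|\eta i|\le w_z(\delta)$.

These are arithmetic progressions in linearly independent directions, each with the same number $n\ge\rho-1$ of points.

Let $X_1,X_2$ be uniform, and condition on the progressions that contain them. The entropy of $X_1\pm X_2$ is $2\log n$ when the progressions differ, and at least $\log n$ when they coincide. Therefore

$$I(X_1;X_1\pm X_2)\ge\frac32\log n-\log(2n)=\frac12\log n-1,$$

which is unbounded as $\rho\to\infty$.

For the cube $[-1,1]^4$, use (18) with $y=1$, $z=0$ and large $h$. The codebook again consists of two such progressions, now with $n=2\lfloor1/\eta\rfloor+1$. Letting $\eta\to0$ completes the proof.
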